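# A sharp smoothness threshold for the convergence of an inexact Gauss-Newton trust-region method with simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Porcelli's inexact Gauss-Newton trust-region method near a zero-residual limit point at which the Jacobian has full row rank. Suppose that the residual map has Lipschitz derivatives of order $s-1$, where $s\ge2$, and that the scaled gradient satisfies a Łojasiewicz inequality. For the exponent $1-1/(4s)$ we construct a problem on which, with constant or slowly vanishing positive forcing terms, every trial step is accepted and the limit points fill a circle. For every smaller exponent we prove that the iterates converge, whatever the admissible forcing terms. In particular, convergence to such a limit point holds for analytic maps, but no finite order of smoothness guarantees it for all Łojasiewicz exponents.

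**Keywords:** bound-constrained least-squares, truncated conjugate gradients, trust-region methods, Łojasiewicz inequality, nonconvergence.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\Omega}\ \theta(x)=\tfrac12\|\Theta(x)\|^2,\qquad \Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{BCLS}$$

where $\Theta:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$, $l<u$, and infinite bounds are allowed. The Coleman-Li scaling [6] is the diagonal matrix $D(x)$ with

$$D(x)_{ii}=\begin{cases}u_i-x_i&\text{if }(\nabla\theta(x))_i<0,\ u_i<\infty,\\ x_i-l_i&\text{if }(\nabla\theta(x))_i\ge0,\ l_i>-\infty,\\ 1&\text{otherwise.}\end{cases}$$

Building on [13], Porcelli [17] proposed the method `ITREBO`. It projects a truncated Conjugate Gradient (CG) step onto $\Omega$ and safeguards it by a scaled Cauchy step. Theorem 3.3 of [17] treats $m\le n$, a Lipschitz Jacobian, and a zero-residual limit point $x^*$ with $J(x^*)$ of full rank. It asserts that the whole sequence converges superlinearly to $x^*$ if the forcing terms tend to zero. However, the auxiliary iteration in the proof of [17, Lemma 3.8] ignores the bounds. Its limit is a zero of $\Theta$ that need not be feasible when $x^*$ is on the boundary. We show that even convergence can then fail, and we determine how much regularity restores it.

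Local results for related methods use additional geometric assumptions. Kanzow, Yamashita and Fukushima [9] proved quadratic convergence of a projected Levenberg-Marquardt method under a strong error bound. Behling et al. [3] noted that this bound makes the constrained and unconstrained solution sets agree locally, and obtained linear convergence under weaker error bounds. Drusvyatskiy and Lewis [7] proved linear convergence of projected minimum norm steps under transversality.

In degenerate situations the usual tool is the Łojasiewicz inequality [12]. It was applied to descent methods by Absil, Mahony and Andrews [1] and to exact alternating projections by Noll and Rondepierre [15]; a variant for Bregman methods appears in [5]. In [1] the Łojasiewicz exponent has no bearing on whether the iterates converge. Nonconvergent examples outside the Łojasiewicz setting are given in [1, 2].

The method `ITREBO` behaves differently. Let $\Theta$ be of class $C^{s-1,1}$ for an integer $s\ge2$. Near a zero-residual limit point of full row rank, suppose that

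$$\|D(x)^{1/2}\nabla\theta(x)\|\ge c\,\|\Theta(x)\|^{2-\gamma},\qquad x\in\Omega,\tag{1}$$

which is a Łojasiewicz inequality for $\theta$ with exponent $1-\gamma/2$. Our main result, Theorem 3.1, is an example with $\gamma=1/(2s)$ whose limit points fill a circle. The forcing terms may be constant or tend slowly to zero. The iterates stay on a face of $\Omega$ on which $\theta$ is a convex polynomial, and the truncation of CG drives them around the circle.

Conversely, Theorem 3.2 proves convergence for $\gamma>1/(2s)$ and all admissible forcing terms. It needs no Lipschitz error bound or transversality, and it covers every analytic map. The threshold is therefore exact for the method with its full range of forcing terms. We do not determine whether it improves under the restriction $\eta_k=O(\|\Theta(x_k)\|)$. Proposition 3.1 shows that this restriction alone does not give convergence.

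In what follows, $\|\cdot\|$ is the 2-norm, $B_h(x)$ is the open ball of radius $h$ about $x$, $e_i$ is a coordinate vector, and $P_\Omega$ is the projection onto $\Omega$. We write $\Theta_k,J_k,\dots$ for values at $x_k$, and $\mathcal S=\{x\in\Omega:\Theta(x)=0\}$. Positive constants $c,C$ may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Description of the method

We recall the iteration of [17]. The model at $x_k\in\Omega$ is $m_k(p)=\frac12\|\Theta_k+J_kp\|^2$. The Cauchy step $p_k^C$ minimizes $m_k$ over the multiples $p$ of $d_k=-D_k\nabla\theta_k$ such that $\|p\|\le\Delta_k$ and $x_k+p\in\Omega$.

**Algorithm 2.1:** ONE ITERATION OF `ITREBO`

Data: $x_k\in\Omega$, $\Delta_k\ge\Delta_{min}>0$, $0\le\eta_k\le\eta_{max}<1$, and $\beta_1,\beta_2,\delta\in(0,1)$.

1. Run CG from zero on $J_k^TJ_kp=-J_k^T\Theta_k$. Let $p_{tr}$ be the first iterate satisfying
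$$\|J_k^T(\Theta_k+J_kp)\|\le\eta_k\|J_k^T\Theta_k\|.\tag{2}$$
If the polygonal CG path leaves the ball $\|p\|\le\Delta_k$ earlier, take its exit point instead.
2. Form $\bar p=P_\Omega(x_k+p_{tr})-x_k$ and $p_k^C$.
3. Put $p_k=tp_k^C+(1-t)\bar p$, where $t\in[0,1]$ is such that
$$m_k(0)-m_k(p_k)\ge\beta_1\big(m_k(0)-m_k(p_k^C)\big).\tag{3}$$
Use $t=0$ whenever it is admissible.
4. Accept $x_{k+1}=x_k+p_k$ if
$$\theta(x_k)-\theta(x_k+p_k)\ge\beta_2\big(m_k(0)-m_k(p_k)\big).\tag{4}$$
Otherwise replace $\Delta_k$ by $\delta\Delta_k$ and repeat from Step 1.

Suppose that $J_k$ has full row rank, and put $M=J_kJ_k^T$. The $j$th CG iterate satisfies

$$p^{(j)}=-J_k^Tf_j(M)\Theta_k,\qquad \Theta_k+J_kp^{(j)}=R_j(M)\Theta_k.\tag{5}$$

Here $R_j(\lambda)=1-\lambda f_j(\lambda)$ minimizes $\|R(M)\Theta_k\|$ among the polynomials of degree at most $j$ with $R(0)=1$. The relative residual tested in (2) is $\|M^{1/2}R_j(M)\Theta_k\|/\|M^{1/2}\Theta_k\|$.

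The coefficients of $R_j$ do not change when $\Theta_k$ is scaled. They are analytic functions of the pair $(M,\Theta_k)$ wherever $M\Theta_k,\dots,M^j\Theta_k$ are independent. Finally, the CG iterates increase in norm [18], so $\|p_{tr}\|\le\|J_k^+\Theta_k\|$, where $J_k^+$ is the pseudoinverse.

## 3 Convergence analysis

As in [17], we consider runs in which no iterate is stationary. Then $\|\Theta_k\|$ is positive and decreasing. We use the following assumptions on a point $x^*\in\mathcal S$.

**Assumption 1** *The point $x^*$ is a limit point of $\{x_k\}$, and $J(x^*)$ has rank $m$.*

**Assumption 2** *For an integer $s\ge2$, the derivatives of $\Theta$ of order $s-1$ exist and are Lipschitz continuous near $x^*$.*

**Assumption 3** *For some $\gamma\in(0,1)$ and $c>0$, inequality (1) holds for all $x\in\Omega$ near $x^*$.*

A simple example shows that Assumption 3 cannot be omitted, even when the linear systems are solved exactly.

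**Proposition 3.1** *Fix the parameters of Algorithm 2.1. When $t=0$ is not admissible, let Step 3 always take $t=1$, or always take the least admissible $t$. There are a $C^\infty$ problem with $m=1$, $n=2$ and a starting point such that, for all forcing terms, $\{x_k\}$ is bounded and has two limit points in $\mathcal S$. The Jacobian has full rank everywhere.*

*Proof.* Put $b=1$ for the first rule and $b=1-\sqrt{1-\beta_1}$ for the second. Let $h=b\Delta_{min}/4$ and $y_k=(-1)^kh(1+2^{-k})$. Take a smooth $\chi\ge0$ supported in $[-1,1]$ and equal to $1$ near $0$. For small $\varepsilon>0$ define

$$f(y)=\sum_{k\ge0}\varepsilon^{(k+1)^2}\Big(1+b\,\frac{y-y_k}{y_k-y_{k+1}}\Big)\chi\Big(\frac{2^{k+2}(y-y_k)}{h}\Big).$$

The supports are disjoint, and the series converges uniformly with all its derivatives. Let $\Theta(y,\sigma)=f(y)+\sigma$ and $\Omega=\mathbb R\times[0,\infty)$.

At $(y_k,0)$, CG is exact after one iteration, and

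$$p_k^C=(-f/f',0)=b^{-1}(y_{k+1}-y_k,0),\qquad \bar p=\frac{f'^2}{1+f'^2}\,p_k^C .$$

A step $\lambda p_k^C$ achieves the fraction $1-(1-\lambda)^2$ of the Cauchy decrease. For small $\varepsilon$, the step $\bar p$ therefore violates (3), and $p_k=bp_k^C$. The ratio of actual to predicted decrease is at least $1-\varepsilon^6\ge\beta_2$. Starting from $(y_0,0)$ we obtain $x_k=(y_k,0)$, with limit points $(\pm h,0)\in\mathcal S$. □

### 3.1 Properties of the third CG iterate

Our main example uses the matrix

$$T=\begin{pmatrix}1&2&0\\2&5&2\\0&2&5\end{pmatrix}.$$

It is positive definite with determinant $1$. On the system $Tv=e_1$, CG generates $(1,0,0)$, $(5,-2,0)$ and $(21,-10,4)$, with relative residuals $2$, $4$ and $0$.

Since $T$ is an unreduced tridiagonal matrix, its eigenvalues satisfy $\lambda_1<\lambda_2<\lambda_3$, and its unit eigenvectors can be chosen with positive first components $b_1,b_2,b_3$. Note that $\lambda_3\ge5$. Fix $\lambda_4>\lambda_3$ and put

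$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_4),\qquad \omega_i^*=\frac{b_i}{\sqrt{21\lambda_i}}\ \ (i\le3),\qquad \omega_4^*=0 .$$

Then $\|\omega^*\|=1$. The pair $(\Lambda,\omega^*)$ also has relative residuals $2,4,0$, and its polynomial $R_3$ has the roots $\lambda_1,\lambda_2,\lambda_3$. Moreover,

$$A:=(\omega^*)^T\Lambda^{-1}\omega^*=\frac{\|T^{-1}e_1\|^2}{21}=\frac{557}{21}.\tag{6}$$

For a unit vector $\omega$ near $\omega^*$, let $W(\omega)=f_3(\Lambda)\omega$, where $f_3$ belongs to the pair $(\Lambda,\omega)$. An exact solve would give $\Lambda^{-1}\omega$, whose integral around every closed curve is zero. The next lemma provides closed curves along which $W^Td\omega$ is positive.

**Lemma 3.1** *There are $\varepsilon_0>0$ and a smooth map $\omega(\varepsilon,\zeta)$ into the unit sphere of $\mathbb R^4$, defined for $|\varepsilon|\le\varepsilon_0$ and complex $|\zeta|\le\frac12$, such that $\omega(0,\zeta)=\omega^*$. For $\varepsilon>0$, all components of $\omega$ and of $W(\omega)$ are at least $c\varepsilon$. Writing $\zeta=|\zeta|e^{\mathrm i\psi}$, we have*

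$$W(\omega)^T\partial_\psi\omega=\tfrac14\big(1+O(\varepsilon)\big)\varepsilon^4|\zeta|^2 .\tag{7}$$

*Proof.* Put $\mu_i=\omega_i^2$, and write $R_3=P/P(0)$ with $P(\lambda)=\lambda^3-Z\lambda^2+\cdots$. The polynomial $P$ is determined by

$$\sum_{i=1}^4\mu_i\lambda_iP(\lambda_i)Q(\lambda_i)=0\qquad\text{whenever }\deg Q\le2.\tag{8}$$

This defines $P$ analytically for $\mu$ near $\mu^*$ in the hyperplane $\sum\mu_i=1$, including $\mu_4<0$. Stars denote values at $\omega^*$. If $\mu_4=0$, then $P=P^*=\prod_{i\le3}(\lambda-\lambda_i)$, so $Z=Z^*$.

Let $Q$ be the monic quadratic orthogonal polynomial for the weights $\mu_i^*\lambda_i$. Its roots lie in $(\lambda_1,\lambda_3)$. Differentiating (8) at $\mu^*$ gives

$$\Big(\sum_{i\le3}\mu_i^*\lambda_iQ(\lambda_i)^2\Big)dZ=\lambda_4P^*(\lambda_4)Q(\lambda_4)\,d\mu_4 .$$

Both coefficients are positive. Hence $Z-Z^*=\mu_4U(\mu)$, where $U$ is analytic and positive near $\mu^*$.

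Put $S_j=\sum_i\lambda_i^j\mu_i$. The functions $S_1,S_2,Z$ are local coordinates on the hyperplane. Indeed, $dZ=0$ forces $d\mu_4=0$, and then $\sum d\mu_i=dS_1=dS_2=0$ is a nonsingular Vandermonde system.

We have $f_3(\lambda)=b(\lambda^2-Z\lambda+\text{const})$ with $b=-1/P(0)$, and $b^*=1/\det T=1$. Therefore

$$W^Td\omega=\frac12\sum_if_3(\lambda_i)\,d\mu_i=\frac b2\,(dS_2-Z\,dS_1).\tag{9}$$

This is a multiple of the standard contact form, and we use the classical coordinates of the Heisenberg group [14]. With $X+\mathrm iY=\varepsilon^2\zeta$, define $\mu$ by

$$S_1=S_1^*+X,\qquad Z=Z^*+\varepsilon^2+Y,\qquad S_2=S_2^*+(Z^*+\varepsilon^2)X+\tfrac12XY .$$

Set $\omega_i=\sqrt{\mu_i}$ for $i\le3$ and $\omega_4=\varepsilon\sqrt{(1+\operatorname{Im}\zeta)/U}$. This map is smooth. For fixed $\varepsilon$,

$$dS_2-Z\,dS_1=\tfrac12(X\,dY-Y\,dX)=\tfrac12\varepsilon^4|\zeta|^2d\psi,$$

so (9) gives (7). Finally, $f_3^*(\lambda_i)=1/\lambda_i$ for $i\le3$, and $f_3^*(\lambda_4)>0$ because $R_3^*(\lambda_4)<0$. The lower bounds on the components follow. □

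### 3.2 Behaviour of the sequence $\{x_k\}$: nonconvergence and lower bounds

Fix integers $q\ge s\ge2$, and put $\tau=\frac14\max\{0,\frac1s-\frac2q\}$. Choose a smooth function $\varepsilon:(0,\infty)\to(0,\varepsilon_0]$ such that, for small $y$,

$$\varepsilon(y)=y^{q\tau}\big(\log(1/y)\big)^{-1/4}.$$

Observe that $y^{q-1}=o(\varepsilon(y)^4)$ as $y\to0$.

The variables are $x=(y,z,\xi,\sigma)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R^4$, and $\Omega=\{x:\sigma\ge0\}$. Let $\varphi$ be the polar angle of $z$. Take a smooth function $\chi_0$ with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Take a smooth function $\chi_1$ with values in $[0,\frac12]$, supported in $(1,2)$ and equal to $\frac12$ on $[\frac54,\frac74]$. For $y\ne0$ define

$$\zeta(y,z)=\chi_0(\|z\|)\sum_{j\ge1}\chi_1(2^j|y|)\,e^{\mathrm iN_j\varphi},\qquad N_j=\lceil2^{jq/s}\rceil,$$

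$$F(y,z)=|y|^q\,\omega\big(\varepsilon(|y|),\zeta(y,z)\big),$$

and let $F(0,z)=0$. The residual map is

$$\Theta(x)=\begin{pmatrix}F(y,z)+\Lambda^{1/2}\sigma\\ \sqrt{\lambda_3}\,\xi+\kappa y^{q-1}\sigma_1\end{pmatrix},\qquad \kappa=\frac{q\sqrt{\lambda_1/\lambda_3}}{\omega_1^*}.\tag{10}$$

The last component will keep the Cauchy decrease small. On the face $\sigma=0$,

$$\theta=\tfrac12(y^{2q}+\lambda_3\xi^2).\tag{11}$$

**Lemma 3.2** *For the map (10), $J$ has rank $5$ everywhere and $\mathcal S$ is the plane $y=\xi=0$, $\sigma=0$. The map is locally of class $C^{s-1,1}$ on $\mathbb R^8$. Assumption 3 holds with $\gamma=1/q$ at every point of $\mathcal S$.*

*Proof.* Near $y=0$, each derivative of $F$ in $y$ costs a factor $O(|y|^{-1})$, and each derivative in $z$ a factor $O(|y|^{-q/s})$. As $q\ge s$, the derivatives of order $i\le s$ are $O(|y|^{q-iq/s})$. They tend to zero with $y$ for $i<s$ and are bounded for $i=s$. This proves the smoothness claim.

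The columns of $J$ for $(\sigma,\xi)$ form a nonsingular triangular matrix. Since $F\ge0$, we have $|y|^q+\|\sigma\|\le C\|\Theta\|$ on $\Omega$, and the description of $\mathcal S$ follows.

The identity $\omega(0,\zeta)=\omega^*$ gives $\partial_\zeta\omega=O(\varepsilon)$. Hence

$$(y/q)\,\partial_yF=F+O(\varepsilon|y|^q).\tag{12}$$

Let $v=(y/q,\,0,\,e_5^T\Theta/\sqrt{\lambda_3},\,\sigma)$. By (12), $Jv=\Theta+o(\|\Theta\|)$ as $x\in\Omega$ approaches a point of $\mathcal S$. There the entries of $D$ equal $1$ for the free variables and are at least $\sigma_i$ for the others. The Cauchy-Schwarz inequality gives

$$\tfrac12\|\Theta\|^2\le\nabla\theta^Tv\le\|D^{1/2}\nabla\theta\|\Big(y^2+\|\Theta\|^2+\sum_i\sigma_i\Big)^{1/2}\le C\|D^{1/2}\nabla\theta\|\,\|\Theta\|^{1/q}.$$

This is (1) with $\gamma=1/q$. □

We now compute one iteration. For $y\in(2^{-j},2^{1-j}]$ write

$$r=y^q,\qquad g=qy^{2q-1},\qquad N=N_j .$$

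Since $s\ge2$, we have $r^2N^2=O(r)$. In the next lemma, $o(1)$ refers to $y\to0$ and is uniform in the other variables.

**Lemma 3.3** *There is a constant $C_0$ with the following property. Let $x_k=(y,z,\xi,0)$, where $y>0$ is sufficiently small,*

$$1\le\|z\|\le2,\qquad \tfrac12\le\lambda_3\xi/g\le2,\tag{13}$$

*and let*

$$C_0\|\Theta_k\|^{\tau}\,\big|\log\|\Theta_k\|\big|^{-1/4}\le\eta_k\le\eta_{max}.\tag{14}$$

*Then $p_{tr}=p^{(3)}$, and the first trial is accepted with $t=0$. The new iterate is $(y_+,z_+,\xi_+,0)$, where*

$$y_+=y-(A+o(1))g,\qquad \lambda_3\xi_+=(1+o(1))g,\tag{15}$$

$$z_+=z-\Gamma\,\nabla\varphi(z),\qquad \Gamma=r^2N\varepsilon^4\big(\tfrac14|\zeta|^2+o(1)\big).\tag{16}$$

*Proof.* The columns of $J_k$ for $y$ and $z$ have norms $O(y^{q-1})$ and $O(rN)$, and their fifth entries vanish. Therefore

$$M=\operatorname{diag}(\Lambda,\lambda_3)+\kappa\sqrt{\lambda_1}\,y^{q-1}(e_1e_5^T+e_5e_1^T)+O(r),\qquad \Theta_k/r=(\omega,0)+O(y^{q-1}).\tag{17}$$

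This pair is within $O(\varepsilon)$ of $(\operatorname{diag}(\Lambda,\lambda_3),(\omega^*,0))$. The first three relative residuals are thus $2+o(1)$, $4+o(1)$ and $O(\varepsilon)$. All CG iterates have norm $O(r)<\Delta_{min}$, and $\varepsilon\asymp\|\Theta_k\|^\tau|\log\|\Theta_k\||^{-1/4}$. For $C_0$ large enough, (14) makes CG stop exactly at its third iterate

$$p=-J_k^Tw,\qquad w=r\big((W(\omega),0)+O(y^{q-1})\big).$$

Its $\sigma$-components are $p_{\sigma_i}=-r(\sqrt{\lambda_i}W_i+O(y^{q-1}))$. They are negative by Lemma 3.1, so the projection replaces them by zero and leaves the other components unchanged.

The formula for $y_+$ follows from (6) and (12). Near $z$, the map $F$ depends on $z$ only through $\varphi$, and $\partial_\varphi F=rN\partial_\psi\omega$. Thus (7) and $y^{q-1}=o(\varepsilon^4)$ give (16).

To find $\xi_+$, take the fifth row of the second identity in (5):

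$$\sqrt{\lambda_3}\,\xi_++\kappa y^{q-1}p_{\sigma_1}=e_5^TR_3(M)\Theta_k .$$

Expanding the matrix polynomial by means of (17) yields

$$R_3(M)e_5=R_3(\lambda_3)e_5+\kappa\sqrt{\lambda_1}\,y^{q-1}\,\frac{R_3(\lambda_1)-R_3(\lambda_3)}{\lambda_1-\lambda_3}\,e_1+O(r).$$

Both $R_3(\lambda_1)$ and $R_3(\lambda_3)$ tend to zero, and $e_5^T\Theta_k=O(g)$. Hence $e_5^TR_3(M)\Theta_k=o(g)$. Since $p_{\sigma_1}=-r(\omega_1^*/\sqrt{\lambda_1}+o(1))$, the choice of $\kappa$ completes the proof of (15).

It remains to check (3) and (4). Put $a=\lambda_3\xi/g\in[\frac12,2]$. The $\sigma$-components of $\nabla\theta_k$ are positive, so the corresponding entries of $D_k$ vanish. By (11), $d_k=-(g,0,ag,0)$. The fifth row of $J_k$ gives $\|J_kd_k\|^2\ge\lambda_3a^2g^2$, and hence

$$m_k(0)-m_k(p_k^C)\le\frac{(1+a^2)^2}{2\lambda_3a^2}\,g^2<g^2 .$$

The first four components of $J_k\bar p$ are $O(y^{q-1}g+r^3N^2)=o(g)$. By (11) and (15), both the predicted and the actual decrease at $\bar p$ have the form

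$$\Big(A+\frac{a^2-1}{2\lambda_3}+o(1)\Big)g^2\ \ge\ 26g^2 .$$

So (3) holds with $t=0$, and the ratio tested in (4) tends to $1$. □

**Theorem 3.1** *Let $q\ge s\ge2$ be integers, let $\gamma=1/q$, and consider the problem (10). Fix any parameters in Algorithm 2.1. Start from $y_0>0$ sufficiently small, $z_0=(1,0)$, $\xi_0=qy_0^{2q-1}/\lambda_3$ and $\sigma=0$, and use any forcing terms satisfying (14). Then:*

*i) The sequence is bounded, every first trial is accepted with $t=0$, and $\|\Theta_k\|\asymp k^{-1/(2-2\gamma)}$.*

*ii) If $\gamma\le1/(2s)$, the set of limit points of $\{x_k\}$ is a circle in $\mathcal S$ of radius at least $1$.*

*iii) If $\gamma>1/(2s)$, the sequence converges to a point $x^*\in\mathcal S$, and for large $k$*

$$\|x_k-x^*\|\ge c\,\frac{\|\Theta_k\|^{2\gamma-1/s}}{\big|\log\|\Theta_k\|\big|}.$$

*Proof.* As long as (13) holds, Lemma 3.3 applies. Since $\nabla\varphi$ is orthogonal to $z$ and has norm $1/\|z\|$,

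$$0\le\|z_{k+1}\|^2-\|z_k\|^2\le\Gamma_k^2=O(y_k^{3q})=O(y_k-y_{k+1}).$$

Thus $1\le\|z_{k+1}\|^2\le1+Cy_0$. By (15), $y_{k+1}/y_k=1+o(1)$, and the second condition in (13) is also preserved. For small $y_0$, induction shows that (13) holds for all $k$. Moreover, $\|z_k\|$ tends to some $\varrho\in[1,2]$, while $y_k$ and $\xi_k$ tend to zero.

By (15), $y_{k+1}^{2-2q}-y_k^{2-2q}$ has a positive finite limit. Since $\|\Theta_k\|\asymp y_k^q$, this proves i).

Lift the angles to $\mathbb R$, so that $\varphi_k-\varphi_{k+1}=\arctan(\Gamma_k/\|z_k\|^2)$. Substituting $r^2=yg/q$ and (15) into (16), we obtain

$$\varphi_k-\varphi_{k+1}=\frac{N_j\,\varepsilon(y_k)^4\,y_k}{4Aq\varrho^2}\,(y_k-y_{k+1})\big(|\zeta_k|^2+o(1)\big)\tag{18}$$

for $k\in I_j=\{k:2^{-j}<y_k\le2^{1-j}\}$. On $I_j$,

$$2^{-j}N_j\,\varepsilon(y_k)^4\,y_k\asymp a_j,\qquad\text{where }a_j=\frac1j\,2^{-j\max\{0,\,2-q/s\}}.$$

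The differences $y_k-y_{k+1}$ are $o(2^{-j})$, and their sum over $I_j$ is $(1+o(1))2^{-j}$. Those with $|\zeta_k|=\frac12$ sum to at least $(\frac12+o(1))2^{-j}$. For large $j$, the sum of (18) over $I_j$ is therefore $\asymp a_j$. Its sum over any subset of $I_j$ lies between $-o(a_j)$ and $Ca_j$.

If $q\ge2s$, then $a_j=1/j$ and $\varphi_k\to-\infty$. The increments of $\varphi_k$ tend to zero, so every point of $\mathcal S$ with $\|z\|=\varrho$ is a limit point. This proves ii).

If $q<2s$, then $a_j$ decreases geometrically and $a_{j+1}\asymp a_j$. The angles converge, and $\varphi_k-\varphi_\infty\asymp a_j$ for $k\in I_j$ and large $j$. Since $\|\Theta_k\|\asymp2^{-jq}$, iii) follows. □

For small $y_0$, condition (14) allows any constant forcing term in $(0,\eta_{max}]$. It also allows $\eta_k=|\log\|\Theta_k\||^{-1/5}$, which tends to zero. If $q>2s$, it allows $\eta_k=\|\Theta_k\|^\tau$. With these vanishing choices, the runs in ii) satisfy all the hypotheses of [17, Theorem 3.3].

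### 3.3 A bound on the displacement

In the example, many steps are almost orthogonal to the gradient, so the finite length argument of [1] does not apply. For the converse we bound the displacement of a sequence instead of its length. Bounds of this type were studied for projections onto subspaces in [10] and for subgradient sequences in [11]. This subsection is independent of the algorithm.

We use the following standard facts [4, 19]. Sets defined from semialgebraic sets by quantifiers are semialgebraic, and semialgebraic families of nonempty sets admit semialgebraic selections. A semialgebraic function of one variable is differentiable outside a finite set. In a semialgebraic family, the number of connected components is uniformly bounded, and the boundary of each member lies in the zero set of a nonzero polynomial of uniformly bounded degree.

We also use the finiteness principle of Fefferman and Shvartsman [8, Theorem 1.1]: *let $\mathcal K$ assign a nonempty compact convex subset of $\mathbb R^\iota$ to each point of a metric space. If $\mathcal K$ has an $L$-Lipschitz selection on every set of at most $2^\iota$ points, then it has a $CL$-Lipschitz selection on the whole space, where $C$ depends only on $\iota$.*

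**Lemma 3.4** *For every semialgebraic family of real functions on bounded intervals there is a constant $C$ with the following property. For each member $f$ and each $L>0$, the set where $f$ is not differentiable or $|f'|>L|f|$ has measure at most $C/L$.*

*Proof.* Apart from finitely many points, this set consists of a uniformly bounded number of intervals on which $f\ne0$ and $|(\log|f|)'|>L$. Let $I$ be one of them.

The graph of $f$ satisfies an equation $\sum_{i=0}^da_i(t)f(t)^i=0$. Here $d$ depends only on the family, and the $a_i$ are polynomials of degree at most $d$, not all zero. The nonzero $a_i$ have at most $d(d+1)$ complex roots in total. Hence $I$ contains an interval $I'$ of length $h=c|I|$ at distance at least $h$ from all these roots. On $I'$ each nonzero $a_i$ satisfies $|a_i'/a_i|\le d/h$, so $\log|a_i|$ varies by at most $d$.

At each point of $I'$, the largest of the numbers $|a_if^i|$ is positive and at most $d$ times the second largest. It follows that $\log|f|$ takes its values on $I'$ in at most $(d+1)^2$ intervals whose lengths are bounded in terms of $d$. By continuity its oscillation on $I'$ is bounded, and the Mean Value Theorem gives $Lh\le C$. □

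The next lemma supplies vector fields of a kind familiar from Lipschitz stratification [16]. We prove it directly, because we need constants that do not depend on the coefficients of the polynomials.

**Lemma 3.5** *Fix integers $n,N,d$ and a projection $\Pi:\mathbb R^n\to\mathbb R^\ell$ onto $\ell\ge1$ coordinates. There are an integer $d'$ and, for each $h\in(0,1)$, constants $L,h'>0$ with the following property.*

*For any polynomials $G_1,\dots,G_N$ of degree at most $d$ on $\mathbb R^n$, there is a nonzero polynomial $H$ of degree at most $d'$ on $\mathbb R^\ell$ such that, whenever $\|\bar x\|\le1$ and $H$ has no zero in $B_h(\Pi\bar x)$, there is an $L$-Lipschitz map $\Xi:B_{h'}(\bar x)\to\mathbb R^{n\times\ell}$ with*

$$\|\Xi\|\le L,\qquad \|\Pi\Xi-I_\ell\|\le\tfrac12,\qquad \|\Xi^T\nabla G_j\|\le L|G_j|\quad(j\le N).\tag{19}$$

*Proof.* Consider tuples $(x^i)$ of $2^{n\ell}$ points of $B_2(0)$. Call a tuple *$L$-good* if there are matrices $\Xi^i$ such that $\Pi\Xi^1=I_\ell$ and, for all $i,i',j$,

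$$\|\Xi^i\|\le L,\qquad \|\Xi^i-\Xi^{i'}\|\le L\|x^i-x^{i'}\|,\qquad \|(\Xi^i)^T\nabla G_j(x^i)\|\le L|G_j(x^i)|.$$

Let $\mathcal B$ be the set of points $\Pi x^1$ coming from tuples that are not $L$-good. These sets form a semialgebraic family, parametrized by $L$ and the coefficients of the $G_j$. Let $H$ be a nonzero polynomial vanishing on the boundary of $\mathcal B$, of uniformly bounded degree $d'$. For $v\in\mathcal B$, select a tuple $(x^i(v))$ that is not $L$-good and has $\Pi x^1(v)=v$. We make this selection semialgebraic in $v$ and in the parameters.

Suppose that $\mathcal B$ contains a ball of radius $h$, and hence a cube of side $h/\sqrt\ell$. Consider the finitely many functions

$$3+(x^i(v))_b,\qquad (x^i(v)-x^{i'}(v))_b,\qquad G_j(x^i(v)),\qquad b=1,\dots,n.$$

Apply Lemma 3.4 to them on the coordinate lines of the cube. By Fubini's theorem, there is a point at which each such function $f$ has all its partial derivatives, and these are bounded by $(C/h)|f|$. At this point the matrices $\Xi^i=\partial x^i/\partial v$ show that the tuple is $(C_1/h)$-good, with $C_1$ independent of $h$ and of the parameters. For $L=C_1/h$ this is a contradiction. With this $L$, the set $\mathcal B$ contains no ball of radius $h$.

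If $H$ has no zero in $B_h(\Pi\bar x)$, this ball does not meet the boundary of $\mathcal B$, so it is disjoint from $\mathcal B$. Put $h'=\min\{h,1/(4L)\}$. Every tuple in $B_{h'}(\bar x)$ is $L$-good, and its matrices satisfy $\|\Pi\Xi^i-I_\ell\|\le2Lh'\le\frac12$. Now apply the finiteness principle to the compact convex sets of matrices defined by (19), and enlarge $L$. □

**Lemma 3.6** *Fix $n,N,d$ and $\alpha\in(\frac12,1)$. Let $G_1,\dots,G_N$ be polynomials of degree at most $d$ on $\mathbb R^n$, and let $a>0$. Suppose that, for $0\le k<K$,*

$$x_{k+1}-x_k=\sum_jw_{kj}\nabla G_j(x_k)+b_k,\qquad \|x_{k+1}-x_k-b_k\|\le a,\qquad \sum_j|w_{kj}G_j(x_k)|\le a^2 .\tag{20}$$

*Then, with $C$ depending only on $n,N,d,\alpha$,*

$$\|x_K-x_0\|\le C\Big(aK^\alpha+\sum_k\|b_k\|\Big).$$

*Proof.* Define the superadditive function

$$E(i,j)=(j-i)a^{1/\alpha}+\Big(\sum_{i\le k<j}\|b_k\|\Big)^{1/\alpha}.$$

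If the lemma is false, there is a sequence of configurations satisfying (20) with $\|x_K-x_0\|/E(0,K)^\alpha\to\infty$. All limits below are taken along this sequence or a subsequence.

Restrict each configuration to an interval of indices that maximizes $\|x_j-x_i\|/E(i,j)^\alpha$. Conditions (20) are preserved by translations. They are also preserved by a dilation of ratio $\lambda$, if $a$ and $b_k$ are multiplied by $\lambda$ and $w_{kj}$ by $\lambda^2$. We may thus assume that $x_0=0$, $\|x_K\|=1$ and $E(0,K)\to0$. With $t_k=E(0,k)/E(0,K)$, we have

$$\|x_j-x_i\|\le(t_j-t_i)^\alpha\quad(i<j),\qquad Ka^2+\sum_k\|b_k\|\to0.\tag{21}$$

The largest step also tends to zero. By the Arzelà-Ascoli theorem, the linear interpolants of the points $(t_k,x_k)$ converge uniformly to a nonconstant $\alpha$-Hölder curve $X$ in the closed unit ball.

First, we construct vector fields along a piece of $X$. By an *arc* we mean the restriction of $X$ to a compact interval on which it is not constant. Every neighbourhood of a point of an arc contains a subarc. Choose an arc whose real Zariski closure $V$ is minimal. Then all its subarcs are Zariski dense in $V$. The set $V$ is irreducible: if $V=V_1\cup V_2$ with algebraic $V_1\ne V$ and $V_2$, some subarc avoids $V_1$, which forces $V_2=V$.

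Let $\ell=\dim V\ge1$. The singular points form a proper algebraic subset of $V$, so the arc contains a nonsingular point. Near it, $V$ is an $\ell$-dimensional manifold, defined by polynomials $Q_1,\dots,Q_{n-\ell}$ that vanish on $V$ and have independent gradients [4, Section 3.3]. Pass to a subarc in this neighbourhood, and choose a coordinate projection $\Pi$ such that $\Pi V$ has interior in $\mathbb R^\ell$. No nonzero polynomial vanishes on the projection of the subarc.

Apply Lemma 3.5 to the $G_j$ together with the $Q_j$. The unit sphere in the space of polynomials of degree at most $d'$ is compact. Hence there is $h\in(0,1)$ such that each nonzero $H$ in this space has no zero in $B_h(\Pi\bar x)$ for some point $\bar x$ of the subarc. Each configuration therefore has a field $\Xi$ satisfying (19) on a ball $B_{h'}(\bar x)$, with $L$ and $h'$ fixed.

Passing to a subsequence, the centres converge, and the fields converge uniformly to a field $\Xi_\infty$ on a fixed open ball. This ball contains a subarc $X|_I$. By (19), at each point of $X(I)$ the matrix $\Xi_\infty$ has rank $\ell$ and its columns are orthogonal to the $\nabla Q_j$. Together with these gradients, they form a continuous basis of $\mathbb R^n$ along $X(I)$.

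Second, we show that $X$ is constant on $I$. For $t_i<t_j$ in $I$, conditions (19)-(21) give

$$\Big\|\sum_{k=i}^{j-1}\Xi(x_k)^T(x_{k+1}-x_k)\Big\|\le L\Big(Ka^2+\sum_k\|b_k\|\Big)\to0.\tag{22}$$

We compare this sum with $\Xi(x_i)^T(x_j-x_i)$ by Young's argument [20]. A partition of $[t_i,t_j]$ with $\nu$ interior nodes has a node whose two neighbours are at most $2(t_j-t_i)/\nu$ apart. By (21), deleting that node changes the associated sum by at most $L(2(t_j-t_i)/\nu)^{2\alpha}$. Since $2\alpha>1$, deleting all the interior nodes in turn changes it by at most $C(t_j-t_i)^{2\alpha}$.

For $t<t'$ in $I$, apply this to the first and last nodes in $[t,t']$. Since the steps tend to zero, (22) yields

$$\|\Xi_\infty(X(t))^T(X(t')-X(t))\|\le C(t'-t)^{2\alpha}.$$

(If $[t,t']$ contains fewer than two nodes along a subsequence, then $X(t')=X(t)$.) Since $Q_j\circ X=0$ on $I$, Taylor's formula gives the same bound for $|\nabla Q_j(X(t))^T(X(t')-X(t))|$. The basis property now implies $\|X(t')-X(t)\|\le C(t'-t)^{2\alpha}$. As $2\alpha>1$, the curve is constant on $I$, a contradiction. □

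### 3.4 Behaviour of the sequence $\{x_k\}$: convergence and rate

We return to Algorithm 2.1 and write $r_k=\|\Theta_k\|$.

**Lemma 3.7** *Let Assumptions 1-3 hold. There is a ball $B$ about $x^*$ such that, if $x_k\in B$, the accepted trial satisfies*

$$r_k^2-r_{k+1}^2\ge c\,r_k^{4-2\gamma},\qquad \|p_k^C\|\le C(r_k^\gamma-r_{k+1}^\gamma),\tag{23}$$

$$p_k=J_k^Tw_k+v_k+tp_k^C,\qquad \|w_k\|+\|v_k\|\le Cr_k.\tag{24}$$

*Moreover, $(v_k)_i\ne0$ only if $(x_k)_i$ is within $Cr_k$ of one of its finite bounds.*

*Proof.* Let $\chi=\|D_k^{1/2}\nabla\theta_k\|$. Near $x^*$ this quantity is small, and $\|d_k\|\le C\chi$. For a trial radius $\Delta$ we have $p_k^C=bd_k$, where $b$ is the least of $\chi^2/\|J_kd_k\|^2$, $\Delta/\|d_k\|$ and the largest feasible multiplier. By the definition of $D_k$, the last of these is at least $1/\|\nabla\theta_k\|_\infty$. Thus

$$b\ge c\min\{1,\Delta/\chi\},\qquad m_k(0)-m_k(p_k)\ge\tfrac12\beta_1b\chi^2 .$$

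If $\Delta\le\chi$, the predicted decrease is at least $c\Delta\chi$, while $|\theta(x_k+p_k)-m_k(p_k)|\le C\Delta^2$. A trial is therefore accepted once $\Delta/\chi$ is below a fixed constant. The first radius is at least $\Delta_{min}$, so the accepted radius is at least $c\chi$, and $b\ge c$. Consequently

$$r_k^2-r_{k+1}^2\ge\beta_1\beta_2b\chi^2\ge c\,\chi\max\{\chi,\|p_k^C\|\}.$$

Combining this with (1) and with the concavity inequality $r_k^\gamma-r_{k+1}^\gamma\ge\frac\gamma2r_k^{\gamma-2}(r_k^2-r_{k+1}^2)$ gives (23).

Near $x^*$, $J_k$ has full row rank and $J_k^+$ is bounded. The step $p_{tr}$ lies in the range of $J_k^T$ and has norm at most $Cr_k$. Write $(1-t)p_{tr}=J_k^Tw_k$ and $v_k=(1-t)(\bar p-p_{tr})$. The projection changes a coordinate only if $p_{tr}$ crosses one of its bounds. This proves the remaining claims. □

**Theorem 3.2** *Let Assumptions 1-3 hold with $\gamma>1/(2s)$, and let the forcing terms be arbitrary in $[0,\eta_{max}]$. Then $\{x_k\}$ converges to $x^*$, and*

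$$\|\Theta_k\|=O\big(k^{-1/(2-2\gamma)}\big),\qquad \|x_k-x^*\|=O(\|\Theta_k\|^{\nu})$$

*for every $\nu$ with $0<\nu<\min\{\gamma,\,2\gamma-1/s\}$.*

*Proof.* Let $B$ be as in Lemma 3.7. We may assume that $\|\Theta\|\le1$ on $B$ and that Assumption 2 holds on $B$. Fix $r\le1$, and consider consecutive indices $i\le k<j$ with $x_k\in B$ and $r/2<r_k\le r$. By (23),

$$K:=j-i\le Cr^{2\gamma-2},\qquad E:=\sum_{i\le k<j}\|p_k^C\|\le Cr^\gamma .\tag{25}$$

Put $h=r^{1/s}$ and divide these iterations into successive groups. A group starting at $x_{i'}$ ends at the first iterate whose distance from $x_{i'}$ is at least $h$, or at $x_j$. Let $G$ be the Taylor polynomial of $\Theta$ of degree $s-1$ at $x_{i'}$. At each iterate of the group before its endpoint,

$$\|G(x_k)\|\le r+Ch^s\le Cr,\qquad \|G'(x_k)-J_k\|\le Ch^{s-1}=Cr/h .$$

We apply Lemma 3.6 to the components of $G$ and to the affine functions defining the finite bounds. By Lemma 3.7, conditions (20) hold with

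$$a=Cr,\qquad b_k=tp_k^C+(J_k-G'(x_k))^Tw_k .$$

Suppose that the group has $K'$ steps and contributes $E'$ to $E$. The distance $\varrho$ between its endpoints satisfies

$$\varrho\le C\big(r(K')^\alpha+K'r^2/h+E'\big).\tag{26}$$

Since $r\le h$ and $1/\alpha<2$, the middle term is at most $K'h(r/h)^{1/\alpha}$. For every group except possibly the last, $\varrho\ge h$. If the first term in (26) is the largest for such a group, then

$$\varrho\,h^{1/\alpha-1}\le\varrho^{1/\alpha}\le CK'r^{1/\alpha}.$$

In all cases, therefore, $\varrho\le C(K'h(r/h)^{1/\alpha}+E')$ for these groups. Summing, and using (26) for the last group, gives

$$\|x_j-x_i\|\le C\big(Kh(r/h)^{1/\alpha}+rK^\alpha+E\big).$$

By (25), the three terms are bounded by multiples of powers of $r$ with exponents

$$2\gamma-2+\frac1s+\frac1\alpha\Big(1-\frac1s\Big),\qquad 1-\alpha(2-2\gamma),\qquad \gamma .$$

As $\alpha\downarrow\frac12$ these tend to $2\gamma-1/s$, $\gamma$ and $\gamma$. Fixing $\alpha$ close enough to $\frac12$, we obtain $\|x_j-x_i\|\le Cr^\nu$.

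Now let $x_i,\dots,x_{j-1}$ be any consecutive iterates in $B$. Splitting them according to the levels $r=r_i,r_i/2,r_i/4,\dots$ and summing a geometric series gives

$$\|x_j-x_i\|\le Cr_i^\nu .\tag{27}$$

By Assumption 1, we can choose $i$ so that $\|x_i-x^*\|+Cr_i^\nu$ is less than the radius of $B$. By (27) and induction, all later iterates lie in $B$. Since $r_k\to0$, (27) shows that $\{x_k\}$ is a Cauchy sequence. Its limit is $x^*$, and $\|x_k-x^*\|\le Cr_k^\nu$.

Finally, convexity and (23) give

$$r_{k+1}^{2\gamma-2}-r_k^{2\gamma-2}\ge(1-\gamma)\,r_k^{2\gamma-4}(r_k^2-r_{k+1}^2)\ge c,$$

which proves the bound on the residuals. □

By Theorem 3.1 with $q=2s$, the strict inequality $\gamma>1/(2s)$ cannot be relaxed for any $s\ge2$. For $\gamma=1/q$ with an integer $s\le q<2s$, the same theorem shows that the residual rate is attained and that no exponent $\nu>2\gamma-1/s$ is possible.

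**Corollary 3.1** *Let $x^*\in\mathcal S$ satisfy Assumption 1, and let $\Theta$ be real analytic near $x^*$. Then $\{x_k\}$ converges to $x^*$ for all forcing terms in $[0,\eta_{max}]$.*

*Proof.* Substitute $x_i=l_i+y_i^2$ if $x_i^*=l_i$, $x_i=u_i-y_i^2$ if $x_i^*=u_i$, and $x_i=x_i^*+y_i$ otherwise. Small neighbourhoods of $y=0$ are mapped onto neighbourhoods of $x^*$ in $\Omega$. The function $\tilde\theta(y)=\theta(x(y))$ is analytic and vanishes at $0$. By the gradient inequality [12], $\|\nabla\tilde\theta\|\ge c\,\tilde\theta^{\,1-\gamma/2}$ near $0$ for some $\gamma\in(0,1)$.

Near $x^*$, we have $D_{ii}\ge y_i^2$ for the active bounds and $D_{ii}\ge c$ for the other coordinates. Hence $\|\nabla\tilde\theta\|\le C\|D^{1/2}\nabla\theta\|$, and Assumption 3 holds. Theorem 3.2 now applies with any integer $s\ge2$ such that $s>1/(2\gamma)$. □

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim., 16 (2005), pp. 531-547.

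[2] H.H. Bauschke, D. Noll, On cluster points of alternating projections, Serdica Math. J., 39 (2013), pp. 355-364.

[3] R. Behling, A. Fischer, M. Herrich, A. Iusem, Y. Ye, A Levenberg-Marquardt method with approximate projections, Comput. Optim. Appl., 59 (2014), pp. 5-26.

[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[5] H. Chen, A.M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035, 2026.

[6] T.F. Coleman, Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, SIAM J. Optim., 6 (1996), pp. 418-445.

[7] D. Drusvyatskiy, A.S. Lewis, Local linear convergence for inexact alternating projections on nonconvex sets, Vietnam J. Math., 47 (2019), pp. 669-681.

[8] C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal., 28 (2018), pp. 1641-1705.

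[9] C. Kanzow, N. Yamashita, M. Fukushima, Levenberg-Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints, J. Comput. Appl. Math., 172 (2004), pp. 375-397.

[10] B. Kirchheim, E. Kopecká, S. Müller, Monotone curves, Math. Ann., 351 (2011), pp. 81-93.

[11] L. Lai, M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868, 2025.

[12] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in Les Équations aux Dérivées Partielles, CNRS, Paris (1963), pp. 87-89.

[13] M. Macconi, B. Morini, M. Porcelli, A Gauss-Newton method for solving bound-constrained underdetermined nonlinear systems, Optim. Methods Softw., 24 (2009), pp. 219-235.

[14] R. Montgomery, A Tour of Subriemannian Geometries, Their Geodesics and Applications, American Mathematical Society, 2002.

[15] D. Noll, A. Rondepierre, On local convergence of the method of alternating projections, Found. Comput. Math., 16 (2016), pp. 425-455.

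[16] A. Parusiński, Lipschitz stratification of subanalytic sets, Ann. Sci. École Norm. Sup., 27 (1994), pp. 661-696.

[17] M. Porcelli, On the convergence of an inexact Gauss-Newton trust-region method for nonlinear least-squares problems with simple bounds, Report naXys-01-2011, University of Namur, 2011.

[18] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, SIAM J. Numer. Anal., 20 (1983), pp. 626-637.

[19] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[20] L.C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Math., 67 (1936), pp. 251-282.
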